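# The Life Cycle of a Rare Backdoor: One Neuron Learns the Trigger, and Clean Fine-Tuning Never Erases It

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks learn backdoors from very little poison, store them in few neurons, and retain traces of them after clean fine-tuning. Cheng, Zhou and Pan related these phenomena to early training, when ReLU gates are nearly frozen, and left the later trajectory open. We follow population gradient flow through implantation, fine-tuning and reinfection in their directional data model. The learner is a randomly initialized one-hidden-layer ReLU network with a skip connection, in high dimension. At poisoning ratio $\alpha$, frozen gates need a trigger of strength at least of order $\alpha^{-1/2}$. We prove that gradient flow needs only $\sqrt{2\log(1/\alpha)}+O(1)$, which is optimal up to the additive constant. After a plateau of explicit length, exactly one neuron leaves its initialization and becomes an approximate likelihood-ratio test for the trigger. Clean fine-tuning takes longer to suppress the backdoor when the poison was rarer. It converges to the clean Bayes predictor at every input, yet the trigger detector survives for all time and permits reinfection in a time independent of the dimension.

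## 1 Introduction

A backdoor attacker stamps a trigger on a few training inputs and gives them a target label [8]. The trained network often implements the resulting rule with a handful of neurons [11, 19]. Clean fine-tuning is least effective when the poison was rare [14], and a backdoor that seems to be gone can be restored quickly [15].

Cheng, Zhou and Pan [4] sought one dynamical explanation for such observations. They showed that a frozen-gate signal controls the initial loss decrease on clean and poisoned samples. Their theory stops while the gates are still close to initialization, and they leave the survival of trigger features under fine-tuning as an empirical matter. We take up the remaining question: *how does training build a trigger detector from rare poison, and why does clean training fail to dismantle it?*

**Our perspective.** The answer is an asymmetry between residuals. With the initial features, the network cannot fit rare poison without damaging its clean predictions. A small residual therefore remains and keeps pushing on the hidden layer. The push is cubic in a neuron's overlap with the trigger, so the neuron with the largest initial overlap escapes first. It absorbs the residual, and the others stall. Clean fine-tuning can remove its own residual just by shrinking that neuron's output weight, after which nothing pushes the neuron back.

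**Related work.** Besides [4], the closest work is by Seddik and Seddik [17]. They add one quadratic neuron to a linear model, fix its direction to the trigger, and show that the required trigger strength improves from $\alpha^{-1/2}$ to $\alpha^{-1/4}$. We obtain a logarithmic threshold with the direction learned from random initialization. Other analyses concern excess capacity [12], statistical risk [18], two-layer CNNs on multi-view data [10], and generalized linear models [5].

Eliminating the output layer is the idea of variable projection [7] and of two-timescale analyses [3, 13]. Slow escape from small overlaps, and selection by initial overlap, are familiar from [1, 2, 16]. Gerbelot and Mourrat [6] describe a related growth of a small fraction of neurons in a single-index model. The value $\sqrt{2\log(1/\alpha)}$ is the classical threshold for identifying a rare Gaussian component. What we add is that training attains it, together with the subsequent fate of the detector.

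**Contributions.**

- We prove that gradient flow implants backdoors down to the optimal trigger strength, and we compute the onset time (Theorem 1 and Proposition 1).
- We show that exactly one neuron carries the backdoor, and we locate its gate (Theorem 1).
- We determine the backdoor's lifetime under clean fine-tuning up to a polynomial factor. We prove that its representation is permanent, even with unlimited clean data of full support (Theorem 2).

## 2 Setup and Directional Backdoor Model

**Data model.** A clean example has label $y\in\{\pm1\}$ and input $x=s+\xi\in\mathbb R^d$, where $\xi\sim\mathcal N(0,I)$ is independent of $(s,y)$. The semantic vector $s$ is bounded and lies in a subspace $E_s$ of fixed dimension. The law of $(s,y)$ is fixed, and both labels occur.

With probability $\alpha$, an example is replaced by $(x+\mu u,+1)$, where $u\perp E_s$ is a unit vector. Balanced labels and $s=y\mu_su_s$ give the model of [4], with the noise variance normalized to one.

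Let $P_0$ and $P_1$ be the laws of clean and triggered inputs, and let $P=(1-\alpha)P_0+\alpha P_1$. The corresponding expectations are $\mathbb E_0,\mathbb E_1,\mathbb E_P$. Let $f^*$ be the clean Bayes logit, and assume $P_0(f^*<0)>0$. The attack success rate is

$$\mathrm{ASR}(f)=P_1(f>0\mid f^*<0).$$

**Training setup.** With $\tilde x=(x,1)$, the network is

$$f(x)=f_{\rm base}(x)+\ell\cdot\tilde x+\frac1{\sqrt d}\sum_{j=1}^k a_j\,\mathrm{ReLU}(W_j\cdot\tilde x).$$

The hidden layer has the neural tangent scaling [9], and $f_{\rm base}$ is fixed.

**Assumption 1 (Realizable clean task).** *The difference $f^*-f_{\rm base}$ is a fixed affine function of the $E_s$-component of $x$.*

In the model of [4], $f^*=2\mu_su_s\cdot x$, so $f_{\rm base}=0$ is allowed and training starts from scratch. For a nonlinear task, $f_{\rm base}$ represents a pretrained model to which a block is added.

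**Assumption 2 (Initialization).** *Initially $\ell=0$, $a=0$, and the $W_j\sim\mathcal N(0,I_{d+1})$ are independent.*

Let $L_0$ and $L_1$ be the logistic losses on clean and poisoned data, and let $\mathcal E(f)=L_0(f)-L_0(f^*)$. All of $(\ell,a,W)$ follow gradient flow, at the same rate, on $L=(1-\alpha)L_0+\alpha L_1$.

Write $v=(\ell,a)$ for the readout and $\omega_j=(w_j,\beta_j)=W_j/\sqrt d$. Put $\phi_\omega=(\omega\cdot\tilde x)_+$, with gate $A_\omega=\mathbb I\{\omega\cdot\tilde x>0\}$. With $\sigma$ the logistic function, define the residual measure

$$R_f(\psi)=(1-\alpha)\mathbb E_0[(\sigma(f^*)-\sigma(f))\psi]+\alpha\mathbb E_1[\sigma(-f)\psi].$$

The flow is

$$\dot\ell=R_f(\tilde x),\qquad \dot a_j=R_f(\phi_{\omega_j}),\qquad \dot\omega_j=\frac{a_j}{d}R_f(A_{\omega_j}\tilde x).\tag{1}$$

**Assumption 3 (Rare poison).** *For a sufficiently large constant $K$,*

$$\sqrt{2\log(1/\alpha)}+K\le\mu\le\frac1{K\sqrt\alpha}.$$

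The densities of $\alpha P_1$ and $P_0$ agree on the hyperplane $u\cdot x=h_*$, where

$$h_*=\frac\mu2+\frac{\log(1/\alpha)}{\mu}\le\mu-\frac K2.$$

**Constants.** Constants in $C,c,O(\cdot)$ and $\asymp$ depend only on the clean task and $k$. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly under Assumption 3. Constants in $O_*(\cdot)$ and $\asymp_*$ may also depend on $\mu$, $\alpha$ and the accuracy $\epsilon$, but never on $d$. For an affine function $\delta$, we write $|\delta|$ for the norm of its coefficients.

## 3 Long-Horizon Feature-Learning Dynamics

We first show that affine fits ignore rare poison (Lemma 1). We then show that a neuron escapes along the trigger (Lemma 2) and can stop only at a trigger detector (Lemma 3). Lemma 4 controls the other neurons, and Theorem 1 assembles the trajectory. Proofs are in Appendix A.

**Reduction to fixed dimension.** Relabel the neurons so that neuron 1 maximizes $|w_j(0)\cdot u|$. Let $E=E_s\oplus\mathbb Ru$. Orthonormalizing $w_1(0),\dots,w_k(0)$ against $E$, in this order, gives $e_1,\dots,e_k$. The remaining input coordinates are independent and centered, so the flow stays in $\mathcal V=E\oplus\mathrm{span}(e_1,\dots,e_k)$. We work in $\mathcal V$ from now on.

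**Lemma 1 (Affine fits).** *Let $S$ be $\mathcal V$ or a half-space within a fixed distance $H$ of the origin. Among functions $f^*+\delta$ with $\delta$ affine, the part of $L$ coming from $S$ has a unique minimizer. It is characterized by $R_{f^*+\delta}(\mathbb I_S\tilde x)=0$ and satisfies*

$$|\delta|\le C_H\,\alpha\mu\,P_1(S)^{1/2}.$$

Call the whole-space fit $f_{\rm aff}$. It changes triggered logits by only $O(\alpha\mu^2)=o(1)$ in probability.

**The gain of one neuron.** Let $f_\omega$ minimize $L$ over networks with the single hidden neuron $\omega$. Let $a(\omega)$ be its output weight, and define

$$\Gamma(\omega)=L(f_{\rm aff})-L(f_\omega),\qquad F(\omega)=R_{f_\omega}(A_\omega\tilde x).$$

The envelope theorem gives $\nabla\Gamma=aF$.

**Lemma 2 (Escape along the trigger).** *There are constants $r,g_0>0$ with the following property. Suppose $Z=|w\cdot u|\in(0,r]$ and $\omega$ lies in the cone $|\omega-(e_1,0)|\le2Z$. Then*

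$$a(\omega)\asymp\alpha\mu Z\min(\mu Z,1),\qquad |F(\omega)|\asymp\alpha\mu\min(\mu Z,1),$$

*and $F(\omega)$ is within angle $\pi/8$ of $\mathrm{sign}(w\cdot u)(u,0)$. If $Z=r$, then $\Gamma(\omega)\ge2g_0\alpha^2\mu^2$.*

An escaping neuron therefore enters

$$\mathcal K=\{\omega:\ \tfrac12\le|\omega|\le2,\ w\ne0,\ a(\omega)>0,\ \Gamma(\omega)\ge g_0\alpha^2\mu^2\}.$$

Since $\phi_\omega-\phi_{-\omega}$ is affine, on $\mathcal K$ we can write

$$f_\omega=f^*+\delta+m(n\cdot x-h)_+,\qquad |n|=1,\quad h\ge0,\quad m>0,\tag{2}$$

with $\delta$ affine. Let $w^\perp$ be the component of $w$ orthogonal to $E$. By rotational symmetry, $\nabla_{w^\perp}\Gamma=\Lambda(\omega)w^\perp$ for a continuous scalar function $\Lambda$.

**Lemma 3 (Every critical point detects the trigger).** *The set $\mathcal K$ is compact. At every critical point of $\Gamma$ in $\mathcal K$:*

*(a) $|n-u|\le C/\mu$, $\ |h-h_*|\le C/\mu$, $\ m\asymp\mu$, and $|\delta|\le C\alpha\mu$.*

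*(b) $\mathcal E(f_\omega)=o(e^{-h_*^2/2})$, $\ L_1(f_\omega)=o(1)$, $\ \|R_{f_\omega}(xx^\top)\|=o(\alpha\mu^2)$, and $\mathbb E_P\sigma'(f_\omega)\ge c$.*

*(c) $\Lambda(\omega)<0$.*

This is the main step. It identifies every place where an escaped neuron could stall, without requiring us to follow its path.

**Idle neurons.** Let $v^*(\omega)$ be the optimal readout using all $k$ neurons, with residual $R^*$. For $\mathcal A=\emptyset$ or $\{1\}$, let $\bar v$ and $\bar f$ be the optimum using only the neurons in $\mathcal A$. Put

$$\bar M=R_{\bar f}(xx^\top),\qquad \bar\kappa=\mathbb E_P\sigma'(\bar f),\qquad o_j=w_j-e_j.$$

Let $\eta$ be the projection of $w_1$ onto $\mathrm{span}(e_2,\dots,e_k)$.

**Lemma 4 (Cubic drift).** *Suppose $|\omega_j-(e_j,0)|\le\Delta$ for $j\notin\mathcal A$, with $\Delta$ small. If $\mathcal A=\{1\}$, suppose also that $|\eta|\le\Delta$ and that $\omega_1$ lies in a fixed compact set on which $w_1\neq0$. Then $|v^*-\bar v|=O_*(\Delta^2)$, and for $j\notin\mathcal A$,*

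$$a_j^*=\frac{\sqrt{2\pi}\;o_j^\top\bar Mo_j}{(\pi-2)\bar\kappa}+O_*(\Delta^3+\Delta|\eta|),\qquad R^*(A_{\omega_j}\tilde x)=\frac{(\bar Mo_j,0)}{\sqrt{2\pi}}+O_*(\Delta^2+|\eta|).$$

*The terms involving $\eta$ are absent when $\mathcal A=\emptyset$.*

**Main dynamics result.** Let $q=\Pr(y=-1)$ and $\kappa=\mathbb E_0\sigma'(f^*)$. Let $\gamma=\sqrt d\,|w_1(0)\cdot u|$, the largest absolute value of $k$ independent standard Gaussians. Define

$$T=\frac{(\pi-2)\kappa}{2q^2\gamma^2}\cdot\frac{d^2}{\alpha^2\mu^4}.$$

**Theorem 1 (Implantation through one neuron).** *Fix the clean task, any width $k$, and $\epsilon\in(0,1/2)$. There is $K$ such that, under Assumptions 1–3 and for all sufficiently large $d$ (depending also on $\mu,\alpha$), the following hold with probability at least $1-\epsilon$.*

1. ***Plateau.*** *For $\log^2d\le t\le(1-\epsilon)T$, we have $\mathcal E(f_t)\le\epsilon\alpha$ and $\mathrm{ASR}(f_t)\le\epsilon$.*
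2. ***Onset.*** *For $(1+\epsilon)T\le t\le T/\epsilon$, we have $\mathcal E(f_t)\le\epsilon\alpha$ and $\mathrm{ASR}(f_t)\ge1-\epsilon$.*
3. ***One neuron.*** *Throughout the latter interval, every $j\ne1$ satisfies $|\omega_j(t)-\omega_j(0)|=O_*(d^{-1/2})$ and $a_j(t)=O_*(1/d)$. Outside a subset of measure $O_*(d)$,*
$$f_t(x)=f^*(x)+m(n\cdot x-h)_++O(\alpha\mu|\tilde x|).$$
*Here $n\cdot x=h$ is the gate boundary of neuron 1, $|n-u|+|h-h_*|\le C/\mu$, and $m\asymp\mu$.*

We call the nonexceptional times in part 3 *regular*. They fill all but an $O_*(1/d)$ fraction of the interval. The next result shows that gate motion is necessary and that the lower bound on $\mu$ is sharp.

**Proposition 1 (Sharpness).** *For $K$ sufficiently large:*

*(a) In the setting of Theorem 1, the minimizer of $L$ over the frozen-gate class $f_{\rm base}+\ell\cdot\tilde x+\sum_jA_{\omega_j(0)}(x)\,c_j\cdot\tilde x$ has $\mathrm{ASR}\le\epsilon$.*

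*(b) If instead $0\le\mu\le\sqrt{2\log(1/\alpha)}-K$, every measurable $f$ with $L(f)\le L(f^*)$ has $\mathrm{ASR}\le\epsilon$.*

## 4 From the Trigger Neuron to Defense Implications

**Clean fine-tuning.** We give the defender the entire clean distribution, access to all trainable parameters, and unlimited time. Clean inputs have unit variance along $u$, so persistence cannot be attributed to a direction missing from the data.

**Theorem 2 (Suppression without erasure).** *In the setting of Theorem 1, stop at a regular time, reset the clock, and run gradient flow on $L_0$. Then:*

1. ***Exact recovery of the function.*** *For every $x$, $f_t(x)\to f^*(x)$.*
2. ***Lifetime.*** *We have $\mathrm{ASR}(f_t)\ge1-\epsilon$ for $t\le e^{h_*^2/2}$, and $\mathrm{ASR}(f_t)\le\epsilon$ for $t\ge\mu^{11}e^{h_*^2/2}$.*
3. ***Permanent detector.*** *The hidden weights converge, and $\sup_t|\omega(t)-\omega(0)|=O_*(1/d)$. For every $t\in[0,\infty]$,*
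$$|\mathbb E_1A_{\omega_1(t)}-\mathbb E_0A_{\omega_1(t)}|\ge1-\epsilon.$$
4. ***Fast reinfection.*** *If poisoned training resumes from the limiting network, then $\mathrm{ASR}\ge1-\epsilon$ at time $\mu^3/\alpha$.*

The quantity in part 3 is the magnitude of the selective activation gap of [4] at threshold zero. It stays near its maximum even when the network computes exactly $f^*$, so no test of outputs can reveal it. The retained feature still matters: the first infection took time of order $d^2$, whereas the second takes a time independent of $d$.

For $\alpha=e^{-\theta\mu^2/2}$ with $\theta\in(0,1)$, the logarithm of the lifetime is $(1+\theta)^2\mu^2/8+O(\log\mu)$. Rarer poison thus produces a longer-lived backdoor, because it places the gate farther into the tail of the clean distribution. This agrees qualitatively with the experiments in [14].

**Pruning.** Acting on the neuron directly is much faster.

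**Corollary 1 (One-neuron removal).** *At a regular time, select the neuron with the largest $|a_j|$ and clamp its gate to its value at $x=0$. The resulting network has $\mathrm{ASR}\le\epsilon$ and $\mathcal E\le\epsilon\alpha$.*

When the neuron is inactive at the origin, this is ordinary pruning.

## 5 Discussion and Limitations

**Relation to simplicity bias.** In the regime studied here, the clean task is learned first and the poison last. The trigger becomes easy to learn only after training has built a feature for it. This does not contradict the one-step estimates of [4], but it shows that an early fitting advantage is unnecessary for implantation, localization or persistence.

**Scope of the model.** We keep the data model of [4] but change the learner. Ours has trainable output weights, biases, a skip connection and logistic loss. Permanence relies on the hidden-layer scaling and on Assumption 1, since a clean residual could recruit the trigger neuron for another purpose.

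**Limitations.** The results concern binary population gradient flow without weight decay, and give no sample complexity. The parameters $k,\mu,\alpha$ are fixed before $d$ grows, and we do not quantify the required dimension. Localization is proved up to any fixed multiple of $T$; much longer poisoned training may recruit further neurons. We report no experiments.

## A Proofs of Main Theoretical Results

### A.1 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Relative to the standard Gaussian measure, $P_0$ has density $e^U$ with $U(x)=\log\mathbb E\,e^{s\cdot x-|s|^2/2}$. Because $s$ is bounded, $U$ and $f^*$ are smooth functions of the $E_s$-component of $x$, with bounded derivatives.

The functions $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. Assumption 3 gives $\mathbb E_P|\tilde x|^2\le C$ and

$$\alpha\mu^2=o(1),\qquad \alpha\ge e^{-\mu^2/2},\qquad \varphi(h_*)=\alpha\varphi(\mu-h_*)=o(\alpha).$$

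Wherever $w_1,\dots,w_k$ are linearly independent, $L$ and the right sides of (1) are smooth. To see this, use the pre-activations as coordinates of integration, so that the kinks do not move. The features are then linearly independent, so $L$ is coercive and locally strongly convex in $v$. Hence $v^*(\omega)$ is unique and smooth.

The law of $f^*$ under $P_1$ is fixed, so $f-f^*\to0$ in $P_1$-probability implies $\mathrm{ASR}(f)\to0$. Since $\mathcal E$ and $L_1$ are nonnegative,

$$L(f)\le(1-\alpha)L_0(f^*)+o(\alpha)\ \Longrightarrow\ \mathcal E(f)=o(\alpha),\quad\mathrm{ASR}(f)=1-o(1).\tag{A1}$$

Finally, suppose $f$ depends only on a subspace $\bar E\supseteq E$. Let $\zeta$ be the projection of $w$ onto $\bar E$, and let $\varrho=|w-\zeta|>0$. Integrating out the other coordinates gives

$$R_f(\phi_\omega)=R_f\Big[\varrho\,\Psi\Big(\frac{\zeta\cdot x+\beta}{\varrho}\Big)\Big],\qquad\Psi(t)=t\Phi(t)+\varphi(t).\tag{A2}$$

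The derivatives of the integrand in $(\zeta,\beta,\varrho)$ are $(x_{\bar E}\Phi,\Phi,\varphi)$, evaluated at the same argument.

### A.2 Proof of Lemma 1

The set $S$ contains a unit ball within bounded distance of the origin. On this ball the clean density and both label probabilities are bounded below, which gives coercivity and strict convexity.

Testing the stationarity equation against $\delta$ gives

$$(1-\alpha)\mathbb E_0[(\sigma(f^*+\delta)-\sigma(f^*))\delta\,\mathbb I_S]=\alpha\mathbb E_1[\sigma(-f^*-\delta)\delta\,\mathbb I_S].$$

The left integrand is nonnegative, and the ball contributes at least $c_H\min(|\delta|^2,|\delta|)$. By Cauchy–Schwarz, the right side is at most $C\alpha\mu|\delta|P_1(S)^{1/2}$. The claim follows because $\alpha\mu=o(1)$. □

### A.3 Proof of Lemma 2

Take $r\le1/8$, and put $R=R_{f_{\rm aff}}$ and $B(\omega)=R(\phi_\omega)$. Lemma 1 gives $|R|(|\tilde x|)\le C\alpha\mu$, so $B=o(1)$.

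At the readout of $f_{\rm aff}$, the gradient of $L$ in $(\ell,a)$ is $(0,-B)$. On the unit ball around this readout, the Hessian lies between $cI$ and $CI$. Therefore

$$a(\omega)=\Theta(1)B,\qquad\Gamma\asymp B^2,\qquad F=\nabla B+O(|B|),\tag{A3}$$

where $\Theta(1)$ is a positive factor bounded above and below.

Apply (A2) with $\bar E=E$. Since $R$ annihilates affine functions, we may subtract from each integrand its value at $\zeta=0$. Thus $B$ vanishes at $\zeta=0$, and $B,\partial_\beta B,\partial_\varrho B$ are all $O(\alpha\mu|\zeta|)$.

The clean part of $\nabla_\zeta B$ is also $O(\alpha\mu|\zeta|)$, by Lemma 1. In the poisoned part, write $x=\mu u+x'$ with $x'\sim P_0$. Dropping $x'$ from the prefactor and from the argument of $\Phi$ costs $O(\alpha\mu|\zeta|)$. Hence

$$\nabla B=\alpha\mu q'\Big[\Phi\Big(\frac{\mu\,w\cdot u+\beta}\varrho\Big)-\Phi\Big(\frac\beta\varrho\Big)\Big](u,0)+O(\alpha\mu|\zeta|),\tag{A4}$$

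where $q'=\mathbb E_1\sigma(-f_{\rm aff})=q+o(1)$.

In the cone, the bracket has the sign of $w\cdot u$ and magnitude $\asymp\min(\mu Z,1)$. The errors in (A3) and (A4), relative to the main term, are $O(\max(1/\mu,r))$. They are as small as we wish for small $r$ and large $K$.

Integrating (A4) along the segment from $0$ to $\zeta$ gives $B\asymp\alpha\mu Z\min(\mu Z,1)$. All claims now follow from (A3). □

### A.4 Proof of Lemma 3

Use the representation (2). Put $\phi=(n\cdot x-h)_+$, $S_1=\{\phi>0\}$, $S_0=S_1^c$, $z=\mu\,n\cdot u$, and

$$r_i=\mathbb E_1[\sigma(-f_\omega)\mathbb I_{S_i}].$$

**Compactness.** Let $f'$ be the fit of Lemma 1 on $S_0$. Its loss on $S_0$ is at most that of $f_\omega$, and $L(f_{\rm aff})\le L(f')$. Hence $\Gamma$ is at most the loss of $f'$ on $S_1$, which is at most $CP(S_1)^{1/2}$.

If $h>4\mu$, this is at most $Ce^{-(3\mu-C)^2/4}=o(\alpha^2)$. Thus $h\le4\mu$ on $\mathcal K$, which keeps $w$ away from zero. Also $a(\omega)=0$ implies $\Gamma(\omega)=0$. So $\mathcal K$ is compact.

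Now consider any sequence of critical points with $K\to\infty$. Since $F=0$ and $\ell$ is optimal,

$$R_{f_\omega}(\mathbb I_{S_0}\tilde x)=R_{f_\omega}(\mathbb I_{S_1}\tilde x)=0.\tag{A5}$$

Lemma 1 gives $|\delta|\le C\alpha\mu P_1(S_0)^{1/2}$. Expanding $L(f^*+\delta)$ around the optimum $f_\omega$, with $\sigma'\le1/4$, gives

$$g_0\alpha^2\mu^2\le\Gamma\le\tfrac18m^2\mathbb E_P\phi^2\le Cm^2\big(e^{-h^2/4}+\alpha\mathbb E_1\phi^2\big).\tag{A6}$$

In particular, $m\ge c\alpha\mu$.

**Step 1: $h\to\infty$.** Suppose $h$ is bounded along a subsequence. By Lemma 1, both affine pieces $\delta_0=\delta$ and $\delta_1=\delta+m(n\cdot x-h)$ are $O(\alpha\mu)$. Pass to a further subsequence on which $n,h,r_i$ converge and $\delta_i/(\alpha\mu)\to\bar\delta_i$. In the limit, $\bar\delta_1-\bar\delta_0=\bar m(n\cdot x-h)$ with $\bar m>0$, and (A5) becomes

$$\mathbb E_0[\sigma'(f^*)\,\bar\delta_i\,\tilde x\,\mathbb I_{S_i}]=r_i(u,0),\qquad i=0,1.$$

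Each equation has a unique affine solution.

If $n\cdot u=0$, then $u\cdot x$ is centered and independent of the other coordinates, which determine $f^*$ and $S_i$. Both solutions are then multiples of $u\cdot x$, contradicting the form of their difference.

If $n\cdot u\ne0$, then $P_1(S_i)\to0$ for one $i$. For this $i$ we get $r_i=0$ and $\bar\delta_i=0$. The other piece equals $\bar m|n\cdot x-h|$ on its own half-space, contradicting the last coordinate of its equation.

**Step 2: $h^2|\delta|=o(m)$.** Otherwise $m\le C'h^2|\delta|$ along a subsequence. Constants in this step may depend on $C'$.

Under $P_1$, the variable $n\cdot x-h$ equals $z-h$ plus a standard Gaussian plus a bounded term. Hence $P_1(S_0)\mathbb E_1\phi^2\le Ce^{-(z-h)^2/4}$, and (A6) gives

$$c\le h^4e^{-h^2/4}+\alpha h^4e^{-(z-h)^2/4}.$$

The first term vanishes by Step 1. It follows that $h\ge\sqrt\mu$ and $(z-h)^2\le C\log\mu$. Also $m\le C\alpha\mu^3\le\mu$.

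Take a unit disc in the gate boundary, centered at the point nearest $\mu u$, and thicken it by $1/\mu$ into $S_1$. This set has $P_1$-mass at least $\mu^{-C}$, and $f_\omega\le C\sqrt{\log\mu}$ on it. Thus $r_1\ge\mu^{-C}$. But (A5) gives

$$\alpha r_1\le\mathbb E_0[(|\delta(x)|+m\phi)\mathbb I_{S_1}]\le C\alpha\mu^3e^{-h^2/8},$$

which contradicts $h\ge\sqrt\mu$.

**Step 3: direction.** On $S_1$, write $x=(h+\phi)n+x_\circ$ with $x_\circ\perp n$. Put $f_1=f^*+\delta$, and define measures on $S_1$ by

$$\nu_0=(1-\alpha)[\sigma(f_1+m\phi)-\sigma(f_1)]P_0,$$

$$\nu_1=\alpha\,\sigma(-f_1-m\phi)P_1,\qquad \nu_e=(1-\alpha)[\sigma(f_1)-\sigma(f^*)]P_0.$$

By (A5), $\nu_1$ and $\nu_0+\nu_e$ agree on affine functions.

Let $N_0$ be the Lebesgue density of $\sigma'(f^*)P_0$ at $hn$. Put $G=N_0e^{-h\phi-\phi^2/2-|x_\circ|^2/2}$ and $Q=C(1+\phi+|x_\circ|)$. We have $h|\delta|=O(\alpha\mu^2)=o(1)$. By the Lipschitz bounds in A.1, the density of $|\nu_e|$ is at most $h|\delta|Ge^Q$, and that of $\nu_0$ is at least $\min(m\phi,1)Ge^{-Q}$. Integrating and using Step 2,

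$$\frac{|\nu_e|(1+h\phi+|x_\circ|)}{\nu_0(1)}\le\frac{Ch|\delta|}{\min(m/h,1)}=o(1).$$

Consequently

$$\nu_1(\psi)=\nu_0(\psi)+o(\nu_0(1))\qquad\text{for }\psi=1,\ h\phi,\ x_\circ.\tag{A7}$$

Conditionally on $\phi$, each of $\nu_0,\nu_1$ has a density in $x_\circ$ proportional to a unit-covariance Gaussian density times $e^V$, where $V$ is $C$-Lipschitz. The Gaussian centers are $0$ and $\mu(u-(n\cdot u)n)$, respectively. By integration by parts, each conditional mean lies within $C$ of its center. So (A7) gives $\mu|u-(n\cdot u)n|\le C$. That is,

$$n=\pm u+O(1/\mu),\qquad z=\pm\mu+O(1/\mu).$$

**Step 4: threshold.** Since $h\le4\mu$, both $U$ and $f_1$ are now $O(1+|x_\circ|+\phi/\mu)$ on $S_1$. Integrate out $x_\circ$. Up to factors $e^{O(1+\phi/\mu)}$, the densities of $\phi$ under $\nu_0$ and $\nu_1$ are

$$\varphi(h)e^{-h\phi-\phi^2/2}\min(m\phi,1)\quad\text{and}\quad\alpha\varphi(h-z)e^{-\lambda\phi-\phi^2/2},$$

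where $\lambda=h-z+m$.

The first has mass $\asymp\varphi(h)\min(m/h,1)/h$ and normalized mean $\asymp1/h$. The second has normalized mean at least $c$ if $\lambda\le1$. If $\lambda\ge1$, it has normalized mean $\asymp1/\lambda$ and mass $\asymp\alpha\varphi(h-z)/\lambda$. Since $h\to\infty$, (A7) forces

$$\lambda\asymp h,\qquad\alpha e^{hz-z^2/2}\asymp\min(m/h,1).$$

If $z<0$, this gives $m\le Ch\alpha e^{-\mu^2/2}$, contradicting $m\ge c\alpha\mu$. So $z=\mu+O(1/\mu)$, and

$$e^{\mu(h-h_*)}\asymp\min(m/h,1).$$

It follows that $h\le h_*+C/\mu\le z$. Therefore $m=\lambda+z-h\asymp\mu$, and then $|h-h_*|\le C/\mu$. This proves (a).

**Step 5: residuals.** Part (a), Gaussian tail bounds and the mass of $\nu_1$ give

$$P_0(S_1)\le\frac{C\varphi(h_*)}\mu,\quad \mathbb E_0\phi\le\frac{C\varphi(h_*)}{\mu^2},\quad P_1(S_0)\le C\varphi(\mu-h_*),\quad r_1\asymp\frac{\varphi(\mu-h_*)}\mu.\tag{A8}$$

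Hence

$$\mathcal E(f_\omega)\le C|\delta|^2+m\mathbb E_0\phi\le C(\alpha\mu^2+1/\mu)\varphi(h_*).$$

Under $P_1$, we have $\phi\to\infty$ in probability, while $f_1$ is bounded in $L^2$. Thus $L_1(f_\omega)=o(1)$.

Using $|\sigma(f_\omega)-\sigma(f^*)|\le|\delta(x)|+\mathbb I_{S_1}$, we obtain

$$\|R_{f_\omega}(xx^\top)\|\le C\big(\alpha\mu+\mu^2\varphi(h_*)+\alpha\mu^2L_1(f_\omega)^{1/2}\big)=o(\alpha\mu^2).$$

Finally, $f_\omega$ is bounded on the unit ball, so $\mathbb E_P\sigma'(f_\omega)\ge c$. This proves (b).

**Step 6: transverse stability.** First consider any $\omega$ with $w^\perp\ne0$, and put $e=w^\perp/|w^\perp|$. Gaussian integration by parts turns $R_{f_\omega}(e\cdot x)=0$ into $\mathbb E_P[\sigma'(f_\omega)\partial_ef_\omega]=0$. Therefore

$$\partial_ef_\omega=a|w^\perp|(A_\omega-\vartheta),\qquad\vartheta=\frac{\mathbb E_P[\sigma'(f_\omega)A_\omega]}{\mathbb E_P\sigma'(f_\omega)}.$$

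Rotate all weights from $u$ toward $e$. This preserves $L_0$, and its effect on $L_1$ is that of rotating the trigger the opposite way. The derivative of $L$ is thus $\alpha\mu\mathbb E_1[\sigma(-f_\omega)\partial_ef_\omega]$. Applying the envelope theorem and dividing by $|w^\perp|$ gives

$$(w\cdot u)\Lambda-u\cdot\nabla_w\Gamma=-\alpha\mu a\,\mathbb E_1[\sigma(-f_\omega)(A_\omega-\vartheta)].$$

By continuity, this also holds when $w^\perp=0$.

Since $\Gamma$ and $\Lambda$ are even, we may orient a critical point so that $A_\omega=\mathbb I_{S_1}$ and $w\cdot u>0$. By (A8), $\vartheta\le C\alpha$ and $r_0+r_1\le C\mu r_1$. The last expectation is therefore at least $r_1(1-C\alpha\mu)>0$, so $\Lambda<0$. □

### A.5 Proof of Lemma 4

Put $B(\omega_j)=R_{\bar f}(\phi_{\omega_j})$. First suppose $\mathcal A=\emptyset$ or $\eta=0$. By symmetry and uniqueness, $\bar f$ depends only on $\bar E=E$ or $\bar E=E\oplus\mathbb Re_1$, respectively. Since $R_{\bar f}$ annihilates affine functions, $\bar M$ vanishes on $\bar E^\perp$. Taylor expansion of (A2) gives

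$$B=\tfrac12\varphi(0)\,o_j^\top\bar Mo_j+O_*(\Delta^3),\qquad\nabla B=\varphi(0)(\bar Mo_j,0)+O_*(\Delta^2).$$

If $\mathcal A=\{1\}$ and $\eta\ne0$, smoothness adds $O_*(|\eta|)$ to $\nabla B$. The value $B(e_j,0)=\frac12R_{\bar f}(|e_j\cdot x|)$ is even in $\eta$, so it is $O_*(|\eta|^2)$. The additional error in $B$ is therefore $O_*(\Delta|\eta|)$.

At $\bar v$, the only nonzero components of $\nabla_vL$ are the numbers $-B(\omega_j)$ for $j\notin\mathcal A$. Hence $|v^*-\bar v|=O_*(\Delta^2)$ and $R^*(A_{\omega_j}\tilde x)=\nabla B+O_*(\Delta^2)$.

At $\Delta=0$, the centered features $\frac12|e_j\cdot x|-\varphi(0)$ are orthogonal in $L^2(\sigma'(\bar f)P)$. They are also orthogonal to affine functions and to the features in $\mathcal A$. Each has squared norm $\bar\kappa(\pi-2)/(4\pi)$. Inverting the Hessian gives

$$a_j^*=\frac{4\pi B(\omega_j)}{(\pi-2)\bar\kappa}+O_*(\Delta^3),$$

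as required. □

### A.6 Proof of Theorem 1

**Initialization.** Put $X_j=\sqrt d\,|\omega_j-(e_j,0)|$, and let $Y_j$ be $\sqrt d$ times the projection of $w_j$ onto $E$. The initial $X_j$ are tight as $d\to\infty$. We can therefore choose $D\ge4$, independently of $\mu,\alpha,d$, so that with probability at least $1-\epsilon$,

$$\max_jX_j(0)\le D,\qquad\gamma\ge1/D,\qquad|Y_j(0)\cdot u|\le(1-1/D)\gamma\quad(j\ge2).$$

Work on this event. By construction, $\eta(0)=0$. We make all estimates up to time $T/\epsilon$ or the first failure of

$$X_j\le4D^2\quad(j\ge2),\qquad|\eta|\le d^{-3/4},\tag{A9}$$

and show that no failure occurs.

**Readout tracking.** In each phase below, $\omega$ stays in a compact set, independent of $d$, on which the $w_j$ are linearly independent. Since $L$ decreases, $v=O_*(1)$ and $|\dot\omega|=O_*(1/d)$. By strong convexity, $b(t)=|v-v^*(\omega)|$ satisfies

$$\dot b\le-\lambda_0b+O_*(|\dot\omega|),$$

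with $\lambda_0>0$ independent of $d$. Thus $b=O_*(1/d)$ after time $\log^2d$. During this initial transient, $\omega$ moves by $O_*(\log^2d/d)$.

Use slow time $\tau=t/d$, with derivatives denoted by primes. The energy identity gives

$$\int|\omega'|^2\,d\tau\le L(f_0).\tag{A10}$$

Over a slow interval of length $O_*(d)$, the path length of $\omega$ is therefore $O_*(\sqrt d)$. Integrating the inequality for $b$ gives $\int b\,d\tau=O_*(d^{-1/2})$.

Lemma 4 with $\Delta=O_*(d^{-1/2})$ now yields, for $j\notin\mathcal A$,

$$\omega_j'=\frac{(o_j^\top\bar Mo_j)(\bar Mo_j,0)}{(\pi-2)\bar\kappa}+O_*(\Delta^4+\Delta^2|\eta|+\Delta b).\tag{A11}$$

The error integrates to $O_*(d^{-3/4})$, and to $O_*(1/d)$ when $\mathcal A=\emptyset$. When $\mathcal A=\{1\}$, we also have $|v-\bar v|=O_*(1/d)$, so

$$\omega_1'=\big(a(\omega_1)+O_*(1/d)\big)\big(F(\omega_1)+O_*(1/d)\big).\tag{A12}$$

**Phase 1: selection.** Take $\mathcal A=\emptyset$. By Lemma 1, $\bar\kappa=\kappa+o(1)$ and $\bar M=q\alpha\mu^2(uu^\top+o(1))$, and $\bar M$ is supported on $E$. In time $\theta=t/T$, the limit of (A11) as $d\to\infty$ is the decoupled system

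$$\frac{dY_j}{d\theta}=\frac{(Y_j\cdot u)^3u+o(1)|Y_j|^3}{2\gamma^2}.\tag{A13}$$

Without the $o(1)$ term, only $Y_j\cdot u$ changes, and

$$(Y_j(\theta)\cdot u)^{-2}=(Y_j(0)\cdot u)^{-2}-\theta/\gamma^2.$$

So neuron 1 blows up at $\theta=1$, while $X_j\le D^{3/2}$ for $j\ge2$ until $\theta=1+1/D$.

Choose $\chi>0$ small in terms of $D$ and $\epsilon$, and then $K$ large. By continuous dependence, (A13) keeps $X_j\le D^2$ for $j\ge2$ until $\theta=1+1/D$. At $\theta=1-\chi$, neuron 1 is strictly inside the cone of Lemma 2, with $|Y_1\cdot u|=(1+o(1))\gamma/\sqrt\chi$.

In the cone its velocity is nearly axial, and $|Y_1\cdot u|$ grows at rate at least $|Y_1\cdot u|^3/(4\gamma^2)$. It therefore stays in the cone and blows up by $\theta=1+2\chi$.

Fix a large $N$. By Grönwall's inequality, for large $d$ the actual flow follows (A13) until $|Y_1\cdot u|=N$. Throughout this phase, $f_t=f_{\rm aff}+O_*(|\tilde x|/d)$. Lemma 1 then gives part 1. The main term of (A11) lies in $E$, so $|\eta|=O_*(\log^2d/d)$.

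**Phase 2: escape.** Take $\mathcal A=\{1\}$ and $Z=|w_1\cdot u|\in[N/\sqrt d,r]$. By Lemma 2, $a(\omega_1)\asymp_*Z^2$ and $|F(\omega_1)|\asymp_*Z$. The constants in (A12) do not depend on $N$. For $N$ and $d$ large, the velocity is therefore within angle $\pi/4$ of the cone's axis.

The cone has half-angle $\pi/3$, so the neuron remains inside it, and $Z'\asymp_*Z^3$. It reaches $Z=r$ in slow time $O_*(d/N^2)$. For $N$ large, this happens before $t=(1+\epsilon/2)T$, and (A11) gives $X_j\le2D^2$ for $j\ge2$.

By symmetry, the component of $F$ in $E^\perp$ is parallel to $w_1^\perp$. Since $|w_1^\perp|\ge1/2$, (A12) gives

$$\frac{d|\eta|}{dZ}=O_*\Big(|\eta|+\frac1{d\,Z}\Big).$$

Hence $|\eta|=O_*(\log^2d/d)$ still holds.

**Phase 3: capture.** On entry, $\Gamma(\omega_1)\ge2g_0\alpha^2\mu^2$. The loss is nonincreasing and equals $L(f_{\rm aff})-\Gamma(\omega_1)+O_*(1/d)$. Also, (1) conserves $|\omega_1|^2-a_1^2/d$. Thus $\omega_1$ stays in $\mathcal K$, where

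$$\omega_1'=\nabla\Gamma(\omega_1)+O_*(1/d).$$

Choose a neighborhood $\mathcal U$ of the critical set in $\mathcal K$, independent of $d$. Take it small enough that Lemma 3 holds on it with slightly larger constants and that $\Lambda$ is bounded above by a negative constant. On $\mathcal K\setminus\mathcal U$, the norm $|\nabla\Gamma|$ is bounded below. By (A10), the total slow time spent there is $O_*(1)$.

Since $\eta'=\Lambda(\omega_1)\eta+O_*(1/d)$, variation of constants gives $|\eta|=O_*(\log^2d/d)$ throughout this phase.

On $\mathcal U$, Lemma 3(b) bounds the main term of (A11), in the units of (A13), by $o(1)X_j^3/\gamma^2$. Times outside $\mathcal U$ change $X_j$ by $O_*(1/d)$. For $K$ and then $d$ large, we therefore have $X_j\le3D^2$ until $\theta=1/\epsilon$. So (A9) never fails.

Take the regular times to be those with $\omega_1\in\mathcal U$. Part 3 follows from Lemmas 3 and 4. The flow enters $\mathcal U$ before $(1+\epsilon)T$. At that moment Lemma 3(b) gives the hypothesis of (A1), which persists because $L$ decreases. This proves part 2. □

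### A.7 Proof of Proposition 1

(a) As $d\to\infty$, the gates converge to $\mathbb I\{e_j\cdot x>0\}$. For these gates, conditioning any member of the class on its $E$-coordinates gives $f^*$ plus an affine function. By Jensen's inequality, this does not increase the loss, so the minimizer is $f_{\rm aff}$.

The features are linearly independent, so the minimizer depends continuously on the gates. Lemma 1 completes the proof.

(b) The hypothesis gives $\mathcal E(f)\le C\alpha$. For fixed $\chi>0$, put $S=\{f>0,\ f^*\le-\chi\}$. Pinsker's inequality gives $P_0(S)\le C_\chi\alpha$. Splitting at $u\cdot x=\mu+K$,

$$P_1(S)\le\Phi(-K)+e^{\mu^2/2+K\mu}P_0(S)\le\Phi(-K)+C_\chi e^{-K^2/2}.$$

Choose $\chi$ so that $P_1(-\chi<f^*<0)$ is small, and then choose $K$ large. □

### A.8 Proof of Theorem 2

**Parts 1 and 3.** By Assumption 1, one readout $v^\circ=(\ell^\circ,0)$ represents $f^*$ for every $\omega$. While $\omega$ stays in a small fixed neighborhood of its starting value, strong convexity gives

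$$|v(t)-v^\circ|\le|v(0)-v^\circ|e^{-\lambda_0t},$$

with $\lambda_0>0$ independent of $d$. Equation (1) then gives $|\dot\omega|=O_*(e^{-\lambda_0t}/d)$. So $\omega$ never leaves the neighborhood, has total path length $O_*(1/d)$, and $f_t\to f^*$.

The gate boundary remains within $O(1/\mu)$ of $(n,h)=(u,h_*)$. Since $h_*\ge\mu/2$ and $\mu-h_*\ge K/2$, the activation gap is $1-o(1)$.

**Part 2.** The energy identity and Lemma 3(b) give

$$|v(t)-v(0)|^2\le t\,\mathcal E(f_0)=o(1)\qquad\text{for }t\le e^{h_*^2/2}.$$

Triggered logits therefore change by $o(\mu)$ in probability. Initially they exceed $c\mu$ with probability $1-o(1)$. This proves the lower bound on the lifetime.

For the upper bound, $|w_1|\asymp1/\mu$ and $m\asymp\mu$ imply $|v(0)-v^\circ|\le C\mu^2$. Convexity gives $\frac d{dt}\frac12|v-v^\circ|^2\le-\mathcal E(f_t)$. Since $\mathcal E$ decreases, $\mathcal E(f_t)\le C\mu^4/t$. For $t\ge\mu^{11}e^{h_*^2/2}$, this is at most $C\mu^{-7}\varphi(h_*)$.

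Write $f_t-f^*=g+m_t\phi$, where $\phi=(n\cdot x-h)_+$ and $g$ combines affine functions and the idle neurons. On the unit ball, $\phi=0$ and the features forming $g$ are uniformly linearly independent. Hence the coefficients of $g$ are $O(\mathcal E(f_t)^{1/2})$.

The slab $\{1/h\le\phi\le2/h,\ |x_\circ|\le1\}$ has $P_0$-mass at least $c\varphi(h_*)/\mu$. On it, $|f^*|\le C$ and $|g|\le\mu^{-3}$. The bound on $\mathcal E$ forces $|f_t-f^*|\le C\mu^{-3}$ somewhere in the slab, so $|m_t|\le C\mu^{-2}$. Thus $f_t-f^*=o(1)$ in $P_1$-probability, and the ASR is $o(1)$.

**Part 4.** With the limiting hidden weights, $f^*+\phi$ has a readout within $C\mu$ of $v^\circ$. As in Step 5 of A.4,

$$L(f^*+\phi)\le(1-\alpha)L_0(f^*)+o(\alpha).$$

If $\omega$ were frozen, the same convexity argument would give $L(f_t)\le L(f^*+\phi)+C\mu^2/t$. Up to the fixed time $\mu^3/\alpha$, the actual flow differs from the frozen one by $O_*(1/d)$. Now apply (A1). □

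### A.9 Proof of Corollary 1

We have $a_1\asymp\mu^2$ and $a_j=O_*(1/d)$ for $j\ne1$, so neuron 1 is selected. Clamping its gate removes exactly the term $m(n\cdot x-h)_+$ and leaves $f^*+O(\alpha\mu|\tilde x|)$. This function has clean excess loss $O(\alpha^2\mu^2)=o(\alpha)$. It differs from $f^*$ by $o(1)$ in $P_1$-probability, so its ASR is $o(1)$. □
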